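# AGGREGATION OF LOCAL LIKELIHOOD ESTIMATES OVER UNORDERED WINDOWS WITH APPLICATIONS TO CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

The "oracle" inequality of Belomestny and Spokoiny for spatial aggregation requires nested localizing schemes of geometrically growing size and a compact parameter set with bounded Fisher information. We remove these conditions. For any design and any family of windows, we construct an estimate whose Hellinger risk is bounded by a deterministic characteristic of the family. The risk is normalized at each point by the size of the best window there, and may be taken at one point or averaged over many. For regular exponential families, no estimate improves on this bound by more than a logarithmic factor, whatever the windows are. Nested schemes give back the original pointwise inequality, with universal constants. For nearest neighbors in $M$ metrics, the average payment for adaptation is linear in $M$, and this is sharp. For independent uniform features, one can choose a few relevant variables separately at every point, with a payment that is only logarithmic in the dimension.

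**1. Introduction.** This paper studies the pointwise choice among local likelihood estimates whose neighborhoods are not nested. The main application is nearest neighbor classification in which the metric, or the set of relevant variables, may change from point to point together with the number of neighbors.

Belomestny and Spokoiny [2] introduced spatial stagewise aggregation (SSA) of local likelihood estimates $\tilde\theta^{(1)},\dots,\tilde\theta^{(K)}$ with local sample sizes $N_1<\dots<N_K$. Their main result is Theorem 5.4 of [2]. With level $\alpha=e^{-t}$ and the critical values from the proof of their Theorem 5.1, it states that if the modeling bias of the $k$th scheme is at most $\Delta$, then

$$
\mathbf E\,|N_k\mathscr K(\tilde\theta^{(k)},\hat\theta)|^{r/2}\le C\big\{e^{(\Delta-t)/2}+\big(1+t+\log(N_K/N_k)\big)^{r/2}\big\}. \tag{1.1}
$$

Here $\mathscr K$ is the Kullback–Leibler divergence. The result rests on two conditions, whose constants enter $C$:

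(A2) The parameter set is compact, and the ratio of any two values of the Fisher information is bounded.

(A3) The weights increase with $k$, and $0<u_0\le N_{k-1}/N_k\le u<1$.

Spokoiny and Vial [16] developed the calibration of such procedures. Puchkin and Spokoiny [14] avoided (A2) in classification by truncating the estimates. Both papers keep the ordering. Polzehl and Spokoiny [12] selected among nonnested windows for image denoising. For unordered kernel estimates in white noise, pointwise oracle inequalities are due to Kerkyacharian, Lepski and Picard [10] and Goldenshluger and Lepski [8]. Their bias term involves the bias of the same kernel at other locations. Thus a window on which the regression function is constant need not be good in their sense.

There is a real obstacle to dropping (A3). Two large windows may share a single design point and carry different constant values, and then no estimate is close to both. Our main result is that, up to a logarithm, conflicts of this kind are the only obstacle. We measure them by a deterministic quantity $\Gamma_r$ and prove the following.

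- For every design, family of windows and exponential family, the normalized Hellinger risk of our estimate is at most $\Gamma_r+1$ (Theorem 5.3). Under (A2), this is optimal up to a logarithmic factor for every family of windows (Theorem 5.4).
- For ordered schemes, (1.1) holds in Hellinger loss without (A2) and without the growth condition, and $C$ depends on $r$ only (Theorem 5.5).
- For balls in $M$ metrics and an arbitrary design, the payment averaged over the design is of order $M(\Delta+\log Mn)$. The linear dependence on $M$, the range $r\le2$ and the averaging are all necessary (Theorem 5.6).
- For uniform random design, the oracle may choose $s$ out of $d$ variables and their bandwidths at every point. The payment is then proportional to $\log d$ and a power of $\log n$ (Theorem 5.7).

The procedure differs from SSA in that its stages run over the observations. Each window competes on the observations it contains, which produces a pilot fit at all design points. At the point of interest we then take the largest window on which this fit is nearly constant.

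The first step is the method of specialists of Freund et al. [7]. It is known to give error bounds simultaneously on many subsets; see Chatterjee and Goswami [6], Tosh and Hsu [20], who also train the experts on held-out data, and Sun et al. [18]. Theorem 5.1 is a Hellinger version of those bounds. It uses a bounded test statistic in the manner of Baraud [1] and Suresh [19]. Such bounds control the average error over each subset. What is new here is the passage to an oracle that chooses its window point by point, together with the optimality of the result. The quantity $\Gamma_r$ is akin to the between-class modulus of Cai and Low [5]. Theorem 5.6 uses the cone argument of Stone [17]. Theorem 5.7 adapts the robust sunflower argument of Rossman [15], as used for sparsification by Gopalan, Meka and Reingold [9].

Sections 2 and 3 give the model and the procedure. Section 4 describes two families of windows for classification. The theoretical results are in Section 5, and two technical proofs are in the Appendix.

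**2. Local constant modeling on windows.** We observe independent $Y_i\sim P_{f_i}$, $i=1,\dots,n$, where $f_i=f(X_i)$ and $X_i\in\mathbb R^d$. The design is fixed, except in Example 4.2. The vector $(f_i)\in\Theta^n$ is arbitrary.

The laws $P_\theta$ form a one-parameter exponential family, parametrized by the mean, with densities $p(\cdot,\theta)$. The set $\Theta$ is an interval in which the local maximum likelihood estimates exist. It may be unbounded or contain degenerate laws. Examples are $\mathbb R$ for the Gaussian shift, $[0,\infty)$ for the Poisson model and $[0,1]$ for the Bernoulli model. We fix an interior point $\theta_0$. Put

$$
H^2(a,b)=\int\big(\sqrt{p(y,a)}-\sqrt{p(y,b)}\big)^2,\qquad \delta(a,b)=\log\int\frac{p^2(y,b)}{p(y,a)},
$$

and use $H$ for the distance between arbitrary densities as well. Recall that $H^2\le2$ and $H^2(a,b)\le\mathscr K(b,a)\le\delta(a,b)$.

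2.1. *Localization.* A *window* is a set $U\subseteq\{1,\dots,n\}$. We write $\tilde\theta_U$ for the maximum likelihood estimate from $(Y_i)_{i\in U}$, with $\tilde\theta_\varnothing=\theta_0$. The *modeling bias* is

$$
\Delta(U,\theta)=\sum_{i\in U}\delta(\theta,f_i).
$$

For weights $w_i\in[0,1]$ with support $U$, this is exactly the modeling bias of [2], and $N=\sum_i w_i\le|U|$. So nothing is lost by replacing a weighting scheme with its support.

2.2. *Three basic facts.* The first is due to Polzehl and Spokoiny [13]; see Theorem 2.2 of [2].

LEMMA 2.1. *Let $\tilde\theta$ be the local likelihood estimate with weights $w_i\in[0,1]$ and $N=\sum_i w_i$. If $f_i=\theta$ whenever $w_i>0$, then for $u>0$,*

$$
\mathbf P\big(NH^2(\tilde\theta,\theta)>u\big)\le\mathbf P\big(N\mathscr K(\tilde\theta,\theta)>u\big)\le2e^{-u}.
$$

The second is the change of measure from Theorem 2.5 of [2]. Let $\mathbf P_{U,\theta}$ be the law obtained by replacing $f_i$ with $\theta$ for $i\in U$.

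LEMMA 2.2. *For every event $A$, $\ \mathbf P_f(A)\le\{e^{\Delta(U,\theta)}\mathbf P_{U,\theta}(A)\}^{1/2}$.*

PROOF. The likelihood ratio has second moment $e^{\Delta(U,\theta)}$ under $\mathbf P_{U,\theta}$. Apply the Cauchy–Schwarz inequality. □

The third is needed only for the lower bounds and for comparison with (1.1).

LEMMA 2.3. *Under* (A2), *there are $c_1,c_2>0$ and a neighborhood $\Theta_0$ of $\theta_0$ such that*

$$
c_1|a-b|^2\le H^2(a,b)\le\mathscr K(a,b)\le c_2|a-b|^2\ \text{ on }\Theta,\qquad \delta(a,b)\le c_2|a-b|^2\ \text{ on }\Theta_0 .
$$

PROOF. Let $A$ be the cumulant function, and let $u,v$ be the canonical parameters of $a,b$. By (A2), $A''$ is bounded away from zero and infinity on a compact interval, so $|u-v|$ is comparable to $|a-b|$. Apply Taylor's formula to

$$
-\log\big(1-H^2(a,b)/2\big)=\tfrac12\{A(u)+A(v)\}-A\big(\tfrac{u+v}2\big), \tag{2.1}
$$

to $\mathscr K(a,b)=A(v)-A(u)-A'(u)(v-u)$, and to $\delta(a,b)=A(2v-u)-2A(v)+A(u)$. □

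**3. Description of the method.**

3.1. *General setup.* Let $\mathscr X$ be a finite set of points of interest. Each $x\in\mathscr X$ has a family $\mathscr U(x)$ of windows, and $\mathscr U=\bigcup_x\mathscr U(x)$. We assume no relation between the windows. By convention, each $\mathscr U(x)$ contains the empty window.

The parameters of the method are numbers $t_U>0$ and weights $\pi_U>0$ with $\sum_U\pi_U\le1$. They define the critical values

$$
\mathfrak z_U=90^2\ell_U,\qquad \ell_U=t_U+\log(1/\pi_U).
$$

3.2. *The procedure.* Ties are broken by a fixed rule.

1. *Splitting.* Assign each index to $S_0$ or $S_1$ by an independent fair coin.

2. *Stagewise aggregation.* Make one pass for each $b\in\{0,1\}$. Give each window the "weak" estimate $\vartheta_U=\tilde\theta_{U\setminus S_b}$, the density $p_U=p(\cdot,\vartheta_U)$ and the initial weight $\omega_U=\pi_U$. For $i\in S_b$, in increasing order, form the mixture
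$$
q_i=\sum_{U\ni i}\omega_Up_U\Big/\sum_{U\ni i}\omega_U .
$$
Let $g_i$ be the value $\vartheta_U$, $U\ni i$, for which $H(p_U,q_i)$ is smallest. Then, for every $U\ni i$, update
$$
\omega_U\leftarrow\omega_U\Big(1+\frac{\psi_{U,i}(Y_i)}{17}\Big),\qquad \psi_{U,i}=\frac{p_U-q_i}{p_U+q_i},
$$
with $0/0=0$. If no window contains $i$, put $g_i=\theta_0$.

3. *Selection.* Call $U$ *accepted* if $\sum_{i\in U}H^2(g_i,\tilde\theta_U)\le\mathfrak z_U$. Let $\hat U_x$ be a largest accepted window in $\mathscr U(x)$, and set $\hat\theta(x)=\tilde\theta_{\hat U_x}$.

3.3. *Parameter choice.* The *uniform choice* is $\pi_U=1/|\mathscr U|$ and $t_U=t$, so that all critical values equal $\mathfrak z=90^2(t+\log|\mathscr U|)$. To tolerate a modeling bias $\Delta$ under a loss of power $r$, we take

$$
t=\Delta+2\log(4|\mathscr U|)+r\log(2n). \tag{3.1}
$$

The numerical constants come from the proofs and have not been optimized.

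**4. Application to classification.** In the Bernoulli model, $|a-b|\le H(a,b)$. Hence the excess misclassification probability of the rule $\mathbf 1(\hat\theta(x)\ge1/2)$ at $x$ is at most $2H(\hat\theta(x),f(x))$. Our bounds therefore apply to this rule with $\Theta=[0,1]$ and no truncation. We consider two families of windows. Both make sense for any exponential family.

EXAMPLE 4.1 (*Several metrics*). Let $\|\cdot\|_1,\dots,\|\cdot\|_M$ be seminorms on $\mathbb R^d$ of rank at most $s$. That is, each is a norm of a linear image of $x$ in $\mathbb R^s$. The points of interest are the design points, identified with their indices. The family $\mathscr U(i)$ consists of all balls

$$
\{j:\|X_j-X_i\|_l\le h\},\qquad h\ge0,\quad l\le M .
$$

Thus it contains the nearest neighbor windows of all $M$ metrics, and $|\mathscr U|\le Mn^2+1$.

EXAMPLE 4.2 (*Locally selected variables*). Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$, with $n\ge3$, and let $1\le s\le d$. At a point $x$, consider the boxes

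$$
B=\{y:|y_j-x_j|\le h_j,\ j\in S\},\qquad |S|\le s,\quad h_j\in[1/n,1].
$$

Write $U_B=\{i:X_i\in B\}$. Let $N^*(x)$ be the largest $|U_B|$ among those boxes for which $\Delta(U_B,\theta)\le\Delta$ for some $\theta$, and zero if there is none. The set $S$ may change freely with $x$. This differs from the settings of Lafferty and Wasserman [11] and Bertin and Lecué [3], where $f$ depends on one fixed set of variables.

Here we predict at new points, and we replace Step 3 as follows. Put $L=1+\lceil\log_2n\rceil$. Let $\mathscr T$ be the set of dyadic boxes with side lengths $2^{-l}$, $0\le l<L$, and with at most $s$ sides shorter than one. Then $|\mathscr T|\le(4nd)^s$. Run Steps 1 and 2 with one window $U_T$ for each $T\in\mathscr T$, using the uniform choice with $t=\Delta+2\log(14n|\mathscr T|)$. Let $g_i(x)$ be the value that stage $i$ would produce if $X_i$ were equal to $x$, that is, from the boxes containing $x$. The estimate $\bar\theta(x)$ is the median of $g_1(x),\dots,g_n(x)$.

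**5. Theoretical properties of the method.** Below, $C$ is a universal constant and $C_r$ depends on $r$ only. Both may change from line to line. We often use Minkowski's inequality for the distance $\{\sum_{i\in U}H^2(g_i,g_i')\}^{1/2}$.

5.1. *Behavior in the parametric situation.* The pilot fit is accurate on a homogeneous window, whatever happens outside it and however the other windows overlap it. The proof is in the Appendix.

THEOREM 5.1. *Let $U\in\mathscr U$ and $f_i=\theta$ for all $i\in U$. With probability at least $1-10e^{-t_U}$,*

$$
\sum_{i\in U}H^2(g_i,\theta)\le87^2\ell_U\qquad\text{and}\qquad|U|H^2(\tilde\theta_U,\theta)\le\ell_U. \tag{5.1}
$$

5.2. *"Propagation" under "small modeling bias."*

THEOREM 5.2. *For any $f$, $U\in\mathscr U$ and $\theta$, the following holds with probability at least $1-4e^{(\Delta(U,\theta)-t_U)/2}$. The window $U$ is accepted, and $\sum_{i\in U}H^2(g_i,\theta')\le\mathfrak z_U$ for $\theta'=\theta$ and for all $\theta'$ with $\Delta(U,\theta')\le t_U$.*

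PROOF. We may assume $\Delta(U,\theta)\le t_U$, since otherwise the claim is empty. By Theorem 5.1 and Lemma 2.2, (5.1) holds with the stated probability. On this event, $\sum_{i\in U}H^2(g_i,\tilde\theta_U)\le88^2\ell_U$, so $U$ is accepted. Since $H^2\le\delta$, we have $|U|H^2(\theta,\theta')\le4t_U$. Hence $\sum_{i\in U}H^2(g_i,\theta')\le89^2\ell_U$. □

5.3. *"Oracle" result and its optimality.* A *good choice* at level $\Delta$ assigns to every $x$ a window $U_x\in\mathscr U(x)$ and a value $\theta_x$ with $\Delta(U_x,\theta_x)\le\Delta$. Typically $\theta_x=f(x)$ and $U_x$ is as large as possible. Let $\mu$ be a probability measure on $\mathscr X$. The loss of an estimate $\check\theta$ relative to a good choice is

$$
\mathscr L_r(\check\theta)=\int\big\{|U_x|\,H^2(\check\theta(x),\theta_x)\big\}^{r/2}\mu(dx).
$$

A point mass $\mu$ gives the pointwise loss. We measure the conflicts within the family of windows by

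$$
\Gamma_r(\mathfrak z)=\sup\int\big\{\min(|U_x|,|V_x|)\,H^2(a_x,b_x)\big\}^{r/2}\mu(dx). \tag{5.2}
$$

The supremum is over all $g\in\Theta^n$, $U_x,V_x\in\mathscr U(x)$ and $a_x,b_x\in\Theta$ such that, for every $x$,

$$
\sum_{i\in U_x}H^2(g_i,a_x)\le\mathfrak z,\qquad\sum_{i\in V_x}H^2(g_i,b_x)\le\mathfrak z. \tag{5.3}
$$

THEOREM 5.3. *Use the uniform choice of parameters. For any $f$ and $\Delta\ge0$, with probability at least $1-4|\mathscr U|e^{(\Delta-t)/2}$,*

$$
\mathscr L_r(\hat\theta)\le\Gamma_r(\mathfrak z)
$$

*simultaneously for all $\mu$, all $r>0$ and all good choices at level $\Delta$. In particular, under* (3.1),

$$
\mathbf E_f\mathscr L_r(\hat\theta)\le\Gamma_r(\mathfrak z)+1,\qquad\mathfrak z\le C_r\{\Delta+\log(2n|\mathscr U|)\}.
$$

*The same holds with $\tilde\theta_{U_x}$ in place of $\theta_x$ in the loss.*

PROOF. We may assume $\Delta\le t$. For each $U$ that admits a value $\theta$ with $\Delta(U,\theta)\le\Delta$, fix one such value and apply Theorem 5.2. Work on the intersection of these events.

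For any good choice, $U_x$ is accepted, so $|\hat U_x|\ge|U_x|$. With $g$ the pilot fit, the pairs $(U_x,\theta_x)$, $(U_x,\tilde\theta_{U_x})$ and $(\hat U_x,\hat\theta(x))$ all satisfy the constraint in (5.3). The bound now follows from (5.2). Under (3.1), the exceptional event has probability at most $(2n)^{-r/2}$, and the loss never exceeds $(2n)^{r/2}$. □

Let $\mathscr R_r(\Delta)=\inf_{\check\theta}\sup\mathbf E_f\mathscr L_r(\check\theta)$. The infimum is over all estimates, possibly randomized. The supremum is over all $f$ and all good choices at level $\Delta$.

THEOREM 5.4. *Assume* (A2). *There is $c>0$, depending only on the exponential family, such that for every family of windows, every $\mu$, every $r>0$ and all $0<\Delta\le\mathfrak z$,*

$$
\mathscr R_r(\Delta)\ge\tfrac12(c\Delta/\mathfrak z)^{r/2}\,\Gamma_r(\mathfrak z).
$$

PROOF. Put $\Phi(a)=\theta_0+\rho(a-\theta_0)$ with $\rho^2=c_3\Delta/\mathfrak z$. Here $c_3\le c_1/c_2$ is so small that $\Phi(\Theta)\subseteq\Theta_0$. By Lemma 2.3,

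$$
\delta(\Phi a,\Phi b)\le(\Delta/\mathfrak z)H^2(a,b),\qquad H^2(\Phi a,\Phi b)\ge(c_1/c_2)\rho^2H^2(a,b).
$$

Take any configuration satisfying (5.3), and set $f_i=\Phi g_i$. Both $(U_x,\Phi a_x)$ and $(V_x,\Phi b_x)$ are good choices at level $\Delta$ for this $f$. At each $x$, any estimate is at distance at least $H(\Phi a_x,\Phi b_x)/2$ from one of the two values. So the two losses add up to at least $\{c_1\rho^2/(4c_2)\}^{r/2}$ times the integral in (5.2). □

REMARK 5.1. Under (A2) and (3.1), the two theorems give

$$
\sup\mathbf E_f\mathscr L_r(\hat\theta)\le1+2\{\mathfrak z/(c\Delta)\}^{r/2}\mathscr R_r(\Delta).
$$

For $\Delta\ge1$, the ratio $\mathfrak z/\Delta$ is at most of order $\log(2n|\mathscr U|)$. It is bounded once $\Delta\ge\log(2n|\mathscr U|)$. The estimate does not depend on $\mu$.

REMARK 5.2. Suppose that $|U\cap V|\ge\kappa\min(|U|,|V|)$ for all $U,V\in\mathscr U(x)$. Minkowski's inequality on $U\cap V$ gives $\Gamma_r(\mathfrak z)\le(4\mathfrak z/\kappa)^{r/2}$ for the point mass at $x$. Thus large overlaps already suffice for a pointwise bound.

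5.4. *Ordered schemes.* Nonuniform parameters yield the exact form of (1.1). Fix $x$ and weights $W^{(1)}\le\dots\le W^{(K)}$ with $N_1\ge1$. Enumerate the observations so that the support of each $W^{(k)}$ is an initial segment. Let $V_j$ consist of the first $2^j$ observations, $0\le j\le J=\lfloor\log_2N_K\rfloor$. For $t\ge0$, apply the procedure to these windows with

$$
\pi_{V_j}=2^{j-J-1},\qquad t_{V_j}=2t+(r+2)(J-j+1).
$$

The empty window is not needed, because $V_0$ is always accepted.

THEOREM 5.5. *For every $f$, $k$ and $\theta$, with $\Delta$ the modeling bias of $W^{(k)}$ at $\theta$,*

$$
\mathbf E_f\{N_kH^2(\hat\theta,\theta)\}^{r/2}\le C_r\big\{e^{(\Delta-t)/2}+\big(1+t+\log(N_K/N_k)\big)^{r/2}\big\}.
$$

*The same bound holds for $\mathbf E_f\{N_kH^2(\tilde\theta^{(k)},\hat\theta)\}^{r/2}$.*

PROOF. Write $\mathfrak z_j=\mathfrak z_{V_j}$. These values decrease in $j$, and $\mathfrak z_j\le C_r(1+t+J-j)$. Let $j^*=\lfloor\log_2N_k\rfloor$. For $j\le j^*$, the window $V_j$ lies in the support of $W^{(k)}$, so $\Delta(V_j,\theta)\le\Delta$.

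Let $E_j$ be the event that $V_j$ is accepted and $\sum_{i\in V_j}H^2(g_i,\theta)\le\mathfrak z_j$. The event $E_0$ is certain. On $E_j$, the selected window contains $V_j$ and has critical value at most $\mathfrak z_j$. Hence $2^jH^2(\hat\theta,\theta)\le4\mathfrak z_j$ on $E_j$.

Use this for the largest $j\le j^*$ such that $E_j$ occurs. Since $N_k<2^{j^*+1}$, we get

$$
\mathbf E_f\{N_kH^2(\hat\theta,\theta)\}^{r/2}\le(8\mathfrak z_{j^*})^{r/2}+\sum_{j<j^*}(8\cdot2^{J-j}\mathfrak z_j)^{r/2}\,\mathbf P_f(E_{j+1}^c).
$$

By Theorem 5.2, $\mathbf P_f(E_{j+1}^c)\le4e^{\Delta/2-t}e^{-(r/2+1)(J-j)}$. So the sum is at most $C_r(1+t)^{r/2}e^{\Delta/2-t}\le C_re^{(\Delta-t)/2}$. Also $J-j^*\le1+\log_2(N_K/N_k)$, which proves the first claim.

Lemmas 2.1 and 2.2 give

$$
\mathbf E_f\{N_kH^2(\tilde\theta^{(k)},\theta)\}^{r/2}\le C_r(1+\Delta)^{r/2}\le C_r\{(1+t)^{r/2}+e^{(\Delta-t)/2}\}.
$$

The second claim follows by the triangle inequality. □

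Under (A2), Lemma 2.3 turns this into (1.1) for our estimate, with a constant depending on $r$ and the exponential family. The logarithm is the known unavoidable payment for pointwise adaptation; see Brown and Low [4].

5.5. *Several metrics.* Consider Example 4.1, with $\mu$ uniform on the design points.

THEOREM 5.6. (i) *For every design and $0<r\le2$, $\ \Gamma_r(\mathfrak z)\le(100\cdot5^sM\mathfrak z)^{r/2}$. Hence, under* (3.1), *every good choice at level $\Delta$ satisfies*

$$
\frac1n\sum_{i=1}^n\mathbf E_f\big\{|U_i|H^2(\hat\theta(X_i),\theta_i)\big\}^{r/2}\le C\big\{5^sM(\Delta+\log(2Mn))\big\}^{r/2}.
$$

(ii) *Assume* (A2), *$M\ge2$ and $1\le\Delta\le n/(2M)$. Let $d=M$ and $\|x\|_l=|x_l|$, so that $s=1$. There are designs for which*

$$
\mathscr R_r(\Delta)\ge c\,(M\Delta)^{r/2}\quad(r\le2),\qquad\mathscr R_r(\Delta)\ge c\,M\Delta\,n^{r/2-1}\quad(r>2).
$$

*There is also a design for which $\mathscr R_r(\Delta)\ge c\,n^{r/2}$ when $\mu$ is replaced by a suitable point mass. Here $c>0$ depends only on $r$ and the exponential family.*

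PROOF. (i) By Jensen's inequality it suffices to treat $r=2$.

The unit sphere of a norm on $\mathbb R^s$ can be split into at most $5^s$ sets of diameter at most one, by taking a maximal $1/2$-separated set. For each seminorm, this splits vectors into at most $5^s$ classes according to direction. Null vectors are put in any class. If $u,v$ are in the same class and $\|u\|\le\|v\|$, then

$$
\|v-u\|\le(\|v\|-\|u\|)+\|u\|=\|v\|. \tag{5.4}
$$

Let $g$, $U_i$ and $a_i$ satisfy the first constraint in (5.3). For nonempty $U_i$, put

$$
U_i'=\{j\in U_i:H^2(g_j,a_i)\le2\mathfrak z/|U_i|\}.
$$

Then $|U_i'|\ge|U_i|/2$. Averaging $H^2(g_i,a_i)\le2H^2(g_i,g_j)+4\mathfrak z/|U_i|$ over $j\in U_i'$ gives

$$
|U_i|H^2(g_i,a_i)\le4\mathfrak z+4\sum_{j\in U_i'}H^2(g_i,g_j). \tag{5.5}
$$

Now fix $j$. Group the indices $i$ with $j\in U_i'$ by the seminorm defining $U_i$ and by the class of $X_i-X_j$. There are at most $5^sM$ groups. In a group $G$, let $k$ maximize $\|X_k-X_j\|$. By (5.4), $\|X_k-X_i\|\le\|X_k-X_j\|$ for $i\in G$. Since $j\in U_k$, this gives $G\subseteq U_k$. Since moreover $j\in U_k'$,

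$$
\sum_{i\in G}H^2(g_i,g_j)\le2\sum_{i\in U_k}H^2(g_i,a_k)+2|U_k|H^2(g_j,a_k)\le6\mathfrak z .
$$

Sum (5.5) over $i$ and exchange the sums. This yields $\sum_i|U_i|H^2(g_i,a_i)\le25\cdot5^sMn\mathfrak z$. The same holds for $(V_i,b_i)$. Finally, use $H^2(a_i,b_i)\le2H^2(g_i,a_i)+2H^2(g_i,b_i)$.

(ii) Let $m$ be an integer with $\Delta\le m\le n/M$. For each $l\le M/2$, place a small cluster of $m$ points at the vector whose coordinates $2l-1$ and $2l$ are $0$ and $1$, all others being $1/2$. Divide the remaining points evenly between $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Each of these receives at least $n/8$ points. A small perturbation makes all points distinct without affecting the argument.

By Lemma 2.3, choose $a,b$ with $\delta(a,b),\delta(b,a)\le\Delta/m$ and $H^2(a,b)\ge c\Delta/m$. Put $f=a$ at $\mathbf 0$ and $f=b$ at $\mathbf 1$. On the small clusters, draw the $f_i$ independently and uniformly from $\{a,b\}$.

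Let $i$ lie in the $l$th small cluster. Take $\theta_i=f_i$, and let $U_i$ be the ball of radius $1/4$ in coordinate $2l-1$ if $f_i=a$, and in coordinate $2l$ if $f_i=b$. This ball consists of the small cluster and the large cluster with the matching value. So $\Delta(U_i,\theta_i)\le\Delta$ and $|U_i|\ge n/8$. At all other points take the empty window.

The value $f_i$ affects only $Y_i$, and $H^2(a,b)\le1$. By Le Cam's two-point inequality, any estimate is at distance at least $H(a,b)/2$ from $f_i$ with probability at least $\frac14(1-H^2(a,b)/2)^2\ge1/16$. Each such point therefore has Bayes risk at least $c(n\Delta/m)^{r/2}$, and

$$
\mathscr R_r(\Delta)\ge c\,\frac{Mm}{n}\Big(\frac{n\Delta}{m}\Big)^{r/2}.
$$

Take $m=\lfloor n/M\rfloor$ for $r\le2$. Take $m=\lceil\Delta\rceil$ for $r>2$ and for the point mass. □

For $s=1$, $r\le2$ and $\log(2Mn)\le\Delta\le n/(2M)$, the two bounds match up to a constant. For bounded $\Delta$ they differ by a logarithm, and we do not know whether the averaged bound needs it.

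5.6. *Locally selected variables.* Theorem 5.6(ii) shows that, for a general design, choosing even one variable out of $d$ at each point costs a factor $d$. Independent features behave quite differently.

THEOREM 5.7. *In Example 4.2, for every measurable $f$ and every $\Delta\ge0$,*

$$
\mathbf E_f\int_{[0,1]^d}N^*(x)\,H^2(\bar\theta(x),f(x))\,dx\le(Cs)^s(\log n)^{2s+1}\{\Delta+s\log(nd)\}.
$$

The cone argument is replaced by the following inequality, in which $d$ does not appear. It is proved in the Appendix.

LEMMA 5.8. *Let $\xi_1,\dots,\xi_d$ be independent variables with finitely many values, and let $0\le\varphi\le1$ be a random variable. For $0<\eta\le1/2$,*

$$
\mathbf E\Big[\varphi\,\mathbf 1\Big\{\min_{|S|\le s}\mathbf E(\varphi\mid\xi_j,\,j\in S)\le\eta\Big\}\Big]\le\eta\,\{Cs\log(1/\eta)\}^s .
$$

PROOF OF THEOREM 5.7. Put

$$
\varphi(x)=\frac1{2n}\sum_{i=1}^nH^2(g_i(x),f(x))\in[0,1].
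$$

By (2.1) and the convexity of $A$, the distance $H(a,\theta)$ grows as $a$ moves away from $\theta$. This extends to degenerate laws by continuity. So at least half of the $g_i(x)$ are at least as far from $f(x)$ as their median, and $H^2(\bar\theta(x),f(x))\le4\varphi(x)$.

Call $T\in\mathscr T$ *good* if $\Delta(U_T,\theta)\le\Delta$ for some $\theta$. Let $T^+$ be the concentric box whose short sides are five times longer. We claim that, outside an event of probability $1/(2n)$, for all $T\in\mathscr T$:

(a) if $T$ is good, then $\sum_{i\in U_T}H^2(g_i,f_i)\le2\mathfrak z+2\Delta$;

(b) $n\int_T\varphi\le\sum_{i\in U_T}H^2(g_i,f_i)+4t$;

(c) $T^+$ contains at most $t+2\cdot5^sn\operatorname{vol}(T)$ design points.

For one box, (a) fails with probability at most $4e^{(\Delta-t)/2}$, by Theorem 5.2 applied conditionally on the design.

For (b), condition on the split and on the pairs $(X_j,Y_j)$, $j\notin S_b$. For $i\in S_b$, the variable $\zeta_i=H^2(g_i,f_i)\mathbf 1(X_i\in T)$ lies in $[0,2]$. Its conditional mean given the earlier stages is $\bar\zeta_i=\int_TH^2(g_i(x),f(x))\,dx$. Since $e^{-u/2}\le1-u/4$ on $[0,2]$, the variable $\exp\sum_{i\in S_b}(\bar\zeta_i/4-\zeta_i/2)$ has mean at most one. Thus $\sum_{S_b}\bar\zeta_i\le2\sum_{S_b}\zeta_i+4t$, except with probability $e^{-t}$. Adding the two passes gives (b).

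The binomial count $Z$ in (c) satisfies $\mathbf Ee^Z\le e^{2\mathbf EZ}$, so (c) fails with probability at most $e^{-t}$. The choice of $t$ now proves the claim. The loss is at most $2n$, so the exceptional event contributes at most one to the risk. We work outside it.

By (a) and (b), every good $T$ has $n\int_T\varphi\le3\mathfrak z$. Given a box $B$ centered at $x$, let $T\ni x$ be the dyadic box with side lengths in $(h_j/2,h_j]$ for $j\in S$. Then $T\subseteq B$ and $B\cap[0,1]^d\subseteq T^+$. If $B$ qualifies in the definition of $N^*(x)$, then $T$ is good. By (c),

$$
N^*(x)\le t+2\cdot5^s\,n\,v(x), \tag{5.6}
$$

where $v(x)$ is the largest volume of a good box containing $x$, or zero if there is none.

The points with $nv(x)<6\mathfrak z$ contribute at most $6\mathfrak z$ to $\int nv\varphi$. There remain at most $L$ dyadic values of the volume. Fix one of them, $v$, and let $\Omega_v$ be the union of the good boxes of volume $v$. On each such box, $\varphi$ has mean at most $\eta=3\mathfrak z/(nv)\in[1/n,1/2]$.

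Choose levels $l_1,\dots,l_d$ independently and uniformly from $\{0,\dots,L-1\}$. Let $\xi_j(x)$ be the dyadic interval of length $2^{-l_j}$ containing $x_j$. For fixed levels, the $\xi_j$ are independent under Lebesgue measure. A given box in $\mathscr T$ is obtained by fixing at most $s$ of the $\xi_j$ with probability at least $L^{-s}$. Apply Lemma 5.8 and average over the levels to get

$$
L^{-s}\int_{\Omega_v}\varphi\le\eta\,(Cs\log n)^s .
$$

Therefore $\int nv\varphi\le6\mathfrak z+3\mathfrak zL^{s+1}(Cs\log n)^s$. Combine this with (5.6) and $\mathfrak z\le C\{\Delta+s\log(nd)\}$. □

We do not claim that the power of $\log n$ in Theorem 5.7 is optimal.

## APPENDIX: PROOFS OF THEOREM 5.1 AND LEMMA 5.8

PROOF OF THEOREM 5.1. Write $t=t_U$ and $\ell=\ell_U$, and consider pass $b$.

*The weights stay below one.* For $q>0$, the map $p\mapsto(p-q)/(p+q)$ is concave. By Jensen's inequality, $\sum_{V\ni i}\omega_V\psi_{V,i}(y)\le0$. If $q_i(y)=0$, all terms vanish. So the total weight never increases. All weights are positive, and hence, with $\psi_i=\psi_{U,i}$,

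$$
\pi_U\prod_{i\in U\cap S_b}\big(1+\psi_i(Y_i)/17\big)\le1. \tag{A.1}
$$

*One stage.* Condition on the split and on $(Y_j)_{j\notin S_b}$. Then $p_U$ and $\varepsilon_b=H(\vartheta_U,\theta)$ are fixed, and $q_i$ is determined by the earlier stages. Write $p_\theta=p(\cdot,\theta)$ and

$$
D_i=\int\frac{(p_U-q_i)^2}{p_U+q_i}.
$$

Direct computation gives

$$
H^2(p_U,q_i)\le D_i,\qquad\int\psi_ip_U=D_i/2,\qquad\int\psi_i^2p_U\le D_i .
$$

Since $|\psi_i|\le1$, we have $\|\psi_i\sqrt{p_\theta}\|_2\le\sqrt{D_i}+\varepsilon_b$. By the Cauchy–Schwarz inequality,

$$
\Big|\int\psi_i(p_\theta-p_U)\Big|\le\varepsilon_b\big\|\psi_i(\sqrt{p_\theta}+\sqrt{p_U})\big\|_2\le\varepsilon_b\big(2\sqrt{D_i}+\varepsilon_b\big).
$$

Consequently,

$$
\int\psi_ip_\theta\ge D_i/4-5\varepsilon_b^2,\qquad\int\psi_i^2p_\theta\le2D_i+2\varepsilon_b^2 .
$$

For $|u|\le1$ we have $(1+u/17)^{-1}\le1-u/17+u^2/272$. Therefore

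$$
\int(1+\psi_i/17)^{-1}p_\theta\le1-\frac{D_i-41\varepsilon_b^2}{136}\le\exp\Big(-\frac{D_i-41\varepsilon_b^2}{136}\Big).
$$

*One pass.* For $i\in U$, the observation $Y_i$ has density $p_\theta$. It follows that

$$
\prod_{i\in U\cap S_b}\big(1+\psi_i(Y_i)/17\big)^{-1}\exp\{(D_i-41\varepsilon_b^2)/136\}
$$

has mean at most one. By Markov's inequality and (A.1), except with probability $e^{-t}$,

$$
\sum_{i\in U\cap S_b}D_i\le41|U\cap S_b|\varepsilon_b^2+136\ell .
$$

For $i\in U\cap S_b$, the value $\vartheta_U$ is a candidate for $g_i$. Hence $H(g_i,\theta)\le2\sqrt{D_i}+\varepsilon_b$, and

$$
\sum_{i\in U\cap S_b}H^2(g_i,\theta)\le330|U\cap S_b|\varepsilon_b^2+1088\ell. \tag{A.2}
$$

*The weak estimates.* We claim that $|U|\varepsilon_b^2\le16t$, except with probability $3e^{-t}$. If $|U|\le8t$, this follows from $H^2\le2$. Otherwise, Hoeffding's inequality gives $|U\setminus S_b|\ge|U|/4$, except with probability $e^{-|U|/8}\le e^{-t}$. Lemma 2.1 then gives $|U\setminus S_b|\varepsilon_b^2\le4t$, except with probability $2e^{-t}$. This proves the claim.

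Add (A.2) over the two passes. Except with probability $8e^{-t}$,

$$
\sum_{i\in U}H^2(g_i,\theta)\le5280t+2176\ell\le87^2\ell .
$$

By Lemma 2.1, the second inequality in (5.1) fails with probability at most $2e^{-t}$. □

PROOF OF LEMMA 5.8. Replacing $\varphi$ by its conditional expectation, we may assume that it is a function of $\xi_1,\dots,\xi_d$. A *cylinder* $T$ is an event $\{\xi_j=a_j,\ j\in S\}$ of positive probability, identified with its list of conditions. Its *order* is $|T|=|S|$. We write $R\preceq T$ if the conditions of $R$ are among those of $T$. Put

$$
m=\lceil16\log(1/\eta)\rceil,\qquad Q=32sm .
$$

*Claim.* Let $\mathscr F$ be a family of cylinders of order $k$, where $1\le k\le s$. Suppose that $\sum_{T\in\mathscr F}\mathbf P(T)>Q^k$, and that $\mathbf E(\varphi\mid T)\le\beta$ for all $T\in\mathscr F$, with $\beta\ge\eta$. Then there are $T\in\mathscr F$ and $R\preceq T$ with $|R|<k$ and $\mathbf E(\varphi\mid R)\le33\beta$.

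To prove this, define

$$
\sigma(R)=\sum_{T\in\mathscr F:\,R\preceq T}\mathbf P(T\mid R).
$$

Choose $R$ of maximal order such that $\sigma(R)>Q^{k-|R|}$. The cylinder of order zero qualifies, and no cylinder of order $k$ does, so $|R|<k$. Condition on $R$, keep only the members of $\mathscr F$ that extend $R$, and delete the conditions of $R$ from them. The remaining variables are still independent.

We keep the notation $\mathscr F$, $k$ and $\sigma(\cdot)$ for the reduced family, and write $\sigma=\sum_{\mathscr F}\mathbf P(T)$. By maximality,

$$
\sigma(R')\le\sigma Q^{-|R'|}\quad\text{for every }R'. \tag{A.3}
$$

It remains to show that $\mathbf E\varphi\le33\beta$.

Color the coordinates independently and uniformly with $m$ colors. For each color $c$, set

$$
Z_c=\frac{m^k}{\sigma}\sum_{T\in\mathscr F}\mathbf 1_T\,\mathbf 1\{\text{all coordinates of }T\text{ have color }c\}.
$$

Averaging over both the colors and the $\xi_j$, we have $\mathbf EZ_c=1$ and $\mathbf E\varphi Z_c\le\beta$. If $T$ and $T'$ are compatible with common part $R'$, then $\mathbf P(T\cap T')=\mathbf P(T)\mathbf P(T'\mid R')$. So (A.3) gives

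$$
\mathbf EZ_c^2\le\sigma^{-2}\sum_{T\in\mathscr F}\mathbf P(T)\sum_{R'\preceq T}m^{|R'|}\sigma(R')\le(1+m/Q)^k<1+\tfrac1{16}.
$$

By Chebyshev's inequality, $\mathbf P(Z_c<1/2)\le1/4$. Two applications of Markov's inequality, which fail with probabilities at most $1/2$ and $1/4$, give a coloring for which

$$
\sum_c\mathbf P(Z_c\ge1/2)\ge m/2,\qquad\mathbf E\,\varphi\sum_cZ_c\le4m\beta .
$$

Fix this coloring. The $Z_c$ now depend on disjoint sets of coordinates, so they are independent. By Chernoff's bound, at least $m/4$ of them are at least $1/2$, except with probability $e^{-m/16}\le\eta$. In that case $\sum_cZ_c\ge m/8$. Hence $\mathbf E\varphi\le\eta+32\beta\le33\beta$, and the claim is proved.

Call a cylinder $T$ of order at most $s$ *light* if $\mathbf E(\varphi\mid T)\le33^{s-|T|}\eta$. Let $\mathscr F_k$ be the family of light cylinders of order $k$ that are minimal with respect to $\preceq$. The event in the lemma is covered by the members of $\mathscr F_0,\dots,\mathscr F_s$.

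We have $\sum_{T\in\mathscr F_k}\mathbf P(T)\le Q^k$. This is clear for $k=0$. For $k\ge1$, its failure would produce, by the claim, a light cylinder that contradicts minimality. The expectation in the lemma is therefore at most

$$
\sum_{k=0}^s33^{s-k}\eta\,Q^k\le\eta(33+Q)^s\le\eta\{Cs\log(1/\eta)\}^s .\qquad\square
$$

## REFERENCES

[1] BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* **151** 353–401.

[2] BELOMESTNY, D. and SPOKOINY, V. (2007). Spatial aggregation of local likelihood estimates with applications to classification. *Ann. Statist.* **35** 2287–2311.

[3] BERTIN, K. and LECUÉ, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electron. J. Stat.* **2** 1224–1241.

[4] BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

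[5] CAI, T. T. and LOW, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

[6] CHATTERJEE, S. and GOSWAMI, S. (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.

[7] FREUND, Y., SCHAPIRE, R. E., SINGER, Y. and WARMUTH, M. K. (1997). Using and combining predictors that specialize. In *Proc. 29th ACM Symposium on Theory of Computing* 334–343.

[8] GOLDENSHLUGER, A. and LEPSKI, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14** 1150–1190.

[9] GOPALAN, P., MEKA, R. and REINGOLD, O. (2013). DNF sparsification and a faster deterministic counting algorithm. *Comput. Complexity* **22** 275–310.

[10] KERKYACHARIAN, G., LEPSKI, O. and PICARD, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121** 137–170.

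[11] LAFFERTY, J. and WASSERMAN, L. (2008). Rodeo: Sparse, greedy nonparametric regression. *Ann. Statist.* **36** 28–63.

[12] POLZEHL, J. and SPOKOINY, V. (2003). Image denoising: Pointwise adaptive approach. *Ann. Statist.* **31** 30–57.

[13] POLZEHL, J. and SPOKOINY, V. (2006). Propagation-separation approach for local likelihood estimation. *Probab. Theory Related Fields* **135** 335–362.

[14] PUCHKIN, N. and SPOKOINY, V. (2020). An adaptive multiclass nearest neighbor classifier. *ESAIM Probab. Stat.* **24** 69–99.

[15] ROSSMAN, B. (2014). The monotone complexity of $k$-clique on random graphs. *SIAM J. Comput.* **43** 256–279.

[16] SPOKOINY, V. and VIAL, C. (2009). Parameter tuning in pointwise adaptation using a propagation approach. *Ann. Statist.* **37** 2783–2807.

[17] STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

[18] SUN, H., CHZHEN, E., GANASSALI, L. and STOLTZ, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.

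[19] SURESH, A. T. (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. In *Proc. 24th International Conference on Artificial Intelligence and Statistics*.

[20] TOSH, C. and HSU, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *Proc. 39th International Conference on Machine Learning*.
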